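# How many points can have conical dimension $k$? A packing bound for right cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conical dimension of a data point is the least dimension of a subspace that lies within $45^\circ$ of all its neighbor vectors. It equals one at every vertex of a regular simplex of any dimension, so a small value need not mean that the data are low-dimensional. We ask how far this can go. Take a finite set in $\mathbb R^m$ whose largest and smallest distances have ratio at most $\Lambda$, and let the whole set be the neighborhood of each point. We prove that at most $C_k(m\Lambda^2)^k$ of its points have conical dimension at most $k$. For fixed $k$ and fixed $\Lambda\ge\sqrt k$, the order $m^k$ is attained. The classical cone argument gives a bound exponential in $m$, and exponential growth does occur for every wider cone.

## 1 Introduction

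Many estimators of intrinsic dimension count points, for example by measuring how packing numbers change with the scale [2]. Yang, Michea and Zha [1] proposed a local estimator based on directions instead. The *conical dimension* of a point $x$ is the least $k$ such that the vectors from $x$ to its neighbors all make an angle of at most $\pi/4$ with one $k$-dimensional subspace. They proved that on a well sampled manifold it equals the dimension of the manifold. In applications the manifold hypothesis is itself in doubt, so one would like to know what a small conical dimension implies about an arbitrary data set.

Several classical results bear on this question. Cone conditions imply rectifiability [3, Chapter 15]. In the standard proof, the points are sorted into $e^{O(km)}$ classes with nearly equal subspaces, and each class is a Lipschitz graph. If the distances have ratio at most $\Lambda$, this bounds the number of points by $e^{O(km)}\Lambda^k$. Sets without obtuse angles have at most $2^m$ points [4], and they can be exponentially large [5]; see [6, 7] for later work.

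A much better bound is available in one special case. Suppose $k=1$ and each $x$ sees all the other points in a single half of its cone, with unit axis $u_x$. Then $\langle u_x-u_y,y-x\rangle\ge\sqrt2|y-x|$, so the axes have pairwise nonpositive inner products, and Rankin's theorem [8] allows at most $2m$ points. Balla [9] showed that Rankin's bound persists asymptotically for inner products up to $o(m^{-2/3})$. These results do not apply when $k\ge2$, since the direction in which $x$ sees $y$ can then move freely inside the subspace at $x$. We know of no earlier bound polynomial in $m$ for this case.

This article shows that for the angle $\pi/4$ of [1], and for fixed $k$ and $\Lambda\ge\sqrt k$, the largest number of points has order exactly $m^k$. Conical dimension is therefore a degree of polynomial growth in the ambient dimension, much as the VC dimension is in Sauer's lemma [10]. The angle is critical: widening the cone by any fixed amount allows exponentially many points, even for $k=1$.

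Section 2 states the theorem and derives the basic inequalities. Section 3 shows how to find a tight cluster inside a set of bounded conical dimension, and section 4 uses it to prove the upper bound. Section 5 gives the matching construction and some comparisons, and section 6 lists what remains open.

## 2 Conical dimension and packing

**2.1 Notations and Definitions** For a subspace $H$ we write $\Pi_H$ for the orthogonal projection onto $H$. The *aspect ratio* of a finite set is its largest distance divided by its smallest nonzero distance.

DEFINITION 2.1. *A point $x\in X\subset\mathbb R^m$ has conical dimension at most $k$ in $X$ if there is an orthogonal projection $P_x$ of rank at most $k$ such that*
$$|y-x|^2\le 2|P_x(y-x)|^2\qquad\text{for all }y\in X.\tag{2.1}$$

This is the definition of [1] with $X$ as the neighborhood. We put $Q_x=I-P_x$.

For a nonempty finite set $A$, let $c_A$ be its centroid. Let $v(A)$ and $\lambda(A)$ be the trace and the largest eigenvalue of its covariance matrix. For a point $o$ put
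$$\mu_o(A)=\max_{|e|=1}\sum_{y\in A}\langle y-o,e\rangle^2 ,\qquad \mu_o(\emptyset)=0 .$$
This quantity is monotone and subadditive in $A$, and
$$\max\{\lambda(A),|c_A-o|^2\}\le \mu_o(A)/|A|\le\lambda(A)+|c_A-o|^2.\tag{2.2}$$
In particular, for nonempty $A'\subset A$,
$$\max\{\lambda(A'),|c_{A'}-c_A|^2\}\le\lambda(A)|A|/|A'|.\tag{2.3}$$

The *width* of $A$ along a unit vector $e$ is $\max_{x,y\in A}\langle x-y,e\rangle$. A set of width $W$ splits into at most $1+W/h$ *slices* of width at most $h$.

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $k$ and on explicitly named parameters. Such constants never depend on $X$, $m$ or $\Lambda$.

**2.2 The packing bound** The main result is the following.

THEOREM 2.1. *For every $k\ge1$ there is a constant $C_k$ such that the following hold.*

1. *A finite set $X\subset\mathbb R^m$ of aspect ratio at most $\Lambda$ has at most $C_k(m\Lambda^2)^k$ points of conical dimension at most $k$ in $X$.*
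2. *For $m\ge k$ there is a set in $\mathbb R^m$ of aspect ratio $\sqrt k$ with at least $(m/k)^k$ points, all of conical dimension at most $k$ in that set.*

The idea of part 1 is to spend the trace of $P_x$, which is at most $k$. We pass to smaller and smaller subsets while collecting nearly orthogonal directions $e$. A direction with $|P_xe|^2$ close to $1$ costs a factor of order $m\Lambda^2$ in the number of points. A direction with $|P_xe|^2$ only close to $1/2$ costs the square root of this factor. The total cost is thus of order $(m\Lambda^2)^k$.

Deleting points preserves (2.1). So until the end of section 4 we assume that (2.1) holds at every point of $X$, and we rescale so that all nonzero distances lie in $[1/\Lambda,1]$. Put
$$N=|X|,\qquad \alpha=\frac1{4m\Lambda^2},\qquad K=20k .$$
If $A\subset X$ has at least two points, then $v(A)$ is half the mean of $|x-y|^2$ over $A\times A$, so $v(A)\ge1/(4\Lambda^2)$. Hence
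$$\alpha\le\lambda(A)\le1.\tag{2.4}$$
Our goal is to prove $N\alpha^k\lesssim1$.

**2.3 Centers** The right angle forces most points of a set to lie near a sphere, with their radii near their subspaces.

DEFINITION 2.2. *A pair $(o,\beta)$ is a center for $A\subset X$ if, for all $x,y\in A$,*
$$|Q_x(x-o)|^2\le\beta\qquad\text{and}\qquad\big||x-o|^2-|y-o|^2\big|\le\beta .$$

LEMMA 2.1. *Let $A,A'$ be nonempty subsets of $X$.*

(a) *The pair $(c_A,K\lambda(A))$ is a center for some subset containing at least $9/10$ of $A$.*

(b) *Let $(o,\beta)$ and $(o',\beta')$ be centers for $A$, with $o'-o=de$, $d>0$ and $|e|=1$. Then $|Q_xe|\le(\sqrt\beta+\sqrt{\beta'})/d$ on $A$, and the width of $A$ along $e$ is at most $(\beta+\beta')/(2d)$.*

(c) *Let $c_A-c_{A'}=df$ with $d>0$ and $|f|=1$. If $v(A)\le v(A')$ and $\lambda(A),\lambda(A')\le\varepsilon d^2$, then the mean of $|Q_xf|^2$ over $A$ is at most $(\sqrt{1/2+k\varepsilon}+\sqrt{k\varepsilon})^2$.*

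(d) *If $(0,\beta)$ is a center for $A$, then for $x,y\in A$,*
$$\langle x,y\rangle\le|P_xy|^2+2\langle Q_xx,y\rangle+\beta/2 .$$

*Proof.* Averaging (2.1) over $y\in A$ gives, for every $x\in X$,
$$2|Q_x(x-c_A)|^2\le|x-c_A|^2-v(A)+2k\lambda(A).\tag{2.5}$$
The right side is nonnegative and has mean $2k\lambda(A)$ over $A$. By Markov's inequality it is at most $K\lambda(A)$ on at least $9/10$ of $A$. This proves (a).

For (b), write $de=(x-o)-(x-o')$, and note that $|x-o|^2-|x-o'|^2$ differs from $2d\langle x,e\rangle$ by a constant.

For (c), average (2.5), and its analogue for $A'$, over $x\in A$. The mean of $|Q_x(x-c_A)|^2$ is at most $k\lambda(A)$. The mean of $|Q_x(x-c_{A'})|^2$ is at most $(d^2+v(A)-v(A'))/2+k\lambda(A')$. Now apply Minkowski's inequality.

For (d), expand (2.1), using $P_xx=x-Q_xx$ and $|P_xx|\le|x|$. The result is
$$2\langle x,y\rangle\le2|P_xy|^2+4\langle Q_xx,y\rangle+|x|^2-|y|^2.\qquad\square$$

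## 3 Tight clusters

We show that a set with a distant center contains a cluster whose spread is small in every direction, and that passing to this cluster loses only a constant factor in $\mu_o$. In this section $\mu=\mu_0$ and $a_+=\max(a,0)$.

**3.1 Three lemmas** The first lemma is an energy increment argument of the kind used in weak regularity lemmas [11].

LEMMA 3.1. *For $R\ge1$ and $0<\sigma<1$ there is $\tau>0$ with the following property. Let $(z_y)_{y\in B}$ be a finite family of vectors such that, for every unit vector $e$,*
$$\sum_{y:\,|\langle z_y,e\rangle|>R}\langle z_y,e\rangle^2\le\tau|B| .$$
*Then at least $9/10$ of $B$ is covered by disjoint cells $A$ with $|A|\gtrsim|B|$, on each of which the covariance of $(z_y)$ has norm at most $\sigma^2$. The implied constant depends only on $R$ and $\sigma$.*

*Proof.* Here $c_A$ and $\lambda(A)$ refer to the family $(z_y)_{y\in A}$. Put
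$$s=\sigma/5,\quad J=\lceil2(R^2+1)/s^2\rceil,\quad h=\lceil2R/s\rceil+1,\quad n=h^J,\quad\tau=s^2/(4n).$$
The *energy* of a partition of $B$ is $\sum_A|A||c_A|^2$. Applying the hypothesis in the direction of each $c_A$ shows that a partition with at most $n$ parts has energy at most $(R^2+n\tau)|B|<(R^2+1)|B|$.

Start with the trivial partition, and refine it as long as $\sum_A|A|\lambda(A)>s^2|B|$. To refine, split each part $A$ according to $\langle z_y,e_A\rangle$, where $e_A$ is a top unit eigenvector of its covariance. Use $h-1$ intervals of length at most $s$ covering $[-R,R]$, and one further class for the values outside $[-R,R]$. In each of the first $J$ refinements, the energy increases by at least
$$\sum_A\big(|A|\lambda(A)-|A|s^2/4-\tau|B|\big)\ge s^2|B|/2 .$$
So the process stops after fewer than $J$ refinements. Discard the parts with $|A|<|B|/(20n)$ and those with $\lambda(A)>20s^2$. Each kind covers at most $1/20$ of $B$. $\square$

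The second lemma rounds an eigenvector to a set, in the manner of Bilu and Linial [12].

LEMMA 3.2. *Suppose $\mu(B)>0$ and $\sum_{y\in B}\langle x,y\rangle_+\le(k+1)\mu(B)$ for all $x\in B$. Then there are $B'\subset B$, $s>0$ and a unit vector $g$ such that $\langle y,g\rangle\ge s$ on $B'$ and $|B'|s^2\gtrsim\mu(B)$.*

*Proof.* The Gram matrix of $B$ has norm $\mu=\mu(B)$. Splitting a top eigenvector into its positive and negative parts gives $\varphi\ge0$ with $\sum\varphi_y^2=1$ and $|\sum\varphi_yy|^2\ge\mu/2$. Put
$$\ell=8(k+1),\qquad I_j=\{y:\ell^j\le\varphi_y<\ell^{j+1}\},\qquad z_j=\sum_{y\in I_j}\varphi_yy .$$
If $x\in I_i$ and $y\in I_j$ with $j\le i-2$, then $\varphi_y\le\varphi_x/\ell$. Hence
$$\sum_{|i-j|\ge2}\langle z_i,z_j\rangle\le2(k+1)\mu/\ell=\mu/4 .$$
The remaining terms of $|\sum z_j|^2$ add up to at most $3\sum|z_j|^2$, so $\sum|z_j|^2\ge\mu/12$. Thus some nonempty $I=I_j$ has $|z_j|^2\ge(\mu/12)\ell^{2j}|I|$.

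Let $g=z_j/|z_j|$ and $s=\sqrt{\mu/|I|}/(8\ell)$. Since $|z_j|\le\ell^{j+1}\sum_{y\in I}\langle y,g\rangle_+$, the mean of $\langle y,g\rangle_+$ over $I$ is at least $2s$. Its mean square is at most $\mu/|I|=(8\ell s)^2$. By Cauchy–Schwarz, the set $B'=\{y\in I:\langle y,g\rangle\ge s\}$ has at least $|I|/(8\ell)^2$ points. So $|B'|s^2\ge\mu/(8\ell)^4$. $\square$

The third lemma turns a lower bound on many eigenvalues into an upper bound on a trace, with no dependence on the dimension. The use of the Schur product theorem to control negative inner products comes from the study of codes near the Rankin bound; see [9].

LEMMA 3.3. *Let $Z$ be a finite set with $\mu(Z)>0$ such that*
$$\sum_{y\in B}\langle x,y\rangle_+\le(k+1)\mu(B)\qquad\text{for all }x\in Z,\ B\subset Z.\tag{3.1}$$
*Let $\theta>0$, and let $F\ne0$ be a subspace with $\sum_{y\in Z}\langle y,f\rangle^2\ge\theta\mu(Z)$ for all unit $f\in F$. Put $\kappa=\theta^2/(8(k+1)^2)$. Then some $Z'\subset Z$ satisfies*
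$$\mu(Z')\ge\kappa\mu(Z),\qquad\sum_{y\in Z'}|\Pi_Fy|^2\le\mu(Z)/\kappa .$$

*Proof.* Write $\mu=\mu(Z)$ and $p=\dim F$. Let $G$ and $G^F$ be the Gram matrices of $(y)_{y\in Z}$ and $(\Pi_Fy)_{y\in Z}$. Let $\Gamma$ be the orthogonal projection onto the range of $G^F$. Then $\operatorname{tr}\Gamma=p$ and
$$\theta\mu\Gamma\preceq G^F\preceq\mu\Gamma,\qquad G^F\preceq G .$$
Put $\omega_x=\sqrt{\Gamma_{xx}}$ and $s_{xy}=\Gamma_{xy}/(\omega_x\omega_y)\in[-1,1]$, with $s_{xy}=0$ if the denominator vanishes.

The matrices $(\omega_x\omega_y)$ and $(\omega_x\omega_ys_{xy}^2)$ have nonnegative entries. They are also positive semidefinite, by the Schur product theorem. If $W$ is either of them, then $\operatorname{tr}(GW)\ge0$, and so
$$\sum|G_{xy}|W_{xy}\le2\sum(G_{xy})_+W_{xy}.$$
Using Cauchy–Schwarz, then $2\omega_x\omega_y\le\omega_x^2+\omega_y^2$ and (3.1), we get
$$\begin{aligned}(\theta\mu p)^2\le(\operatorname{tr}G\Gamma)^2&\le\Big(\sum|G_{xy}|\omega_x\omega_y\Big)\Big(\sum|G_{xy}|\omega_x\omega_ys_{xy}^2\Big)\\&\le2(k+1)\mu p\cdot2p\max_x\sum_y(G_{xy})_+s_{xy}^2 .\end{aligned}$$
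Hence some $x$ has $\sum_y(G_{xy})_+s_{xy}^2\ge2\kappa(k+1)\mu$.

Let $Z'=\{y:s_{xy}^2\ge\kappa\}$. The points outside $Z'$ contribute at most $\kappa(k+1)\mu$ to the last sum. So (3.1), applied to $Z'$, gives $\mu(Z')\ge\kappa\mu$. Finally, $|\Pi_Fy|^2\le\mu\omega_y^2$, and
$$\kappa\sum_{y\in Z'}\omega_y^2\le\sum_y\Gamma_{xy}^2/\omega_x^2=1.\qquad\square$$

**3.2 Finding a cluster** We now combine the three lemmas with the cone condition.

PROPOSITION 3.1. *For $0<\xi<1$ there is $L=L(k,\xi)$ with the following property. Let a nonempty set $Y\subset X$ have a center $(o,\beta)$ with $\beta>0$. Suppose that $\langle y-o,u\rangle\ge L\sqrt\beta$ on $Y$ for some unit vector $u$. Then there is a nonempty $A\subset Y$ with*
$$\lambda(A)\le\xi|c_A-o|^2,\qquad|A|\,|c_A-o|^2\gtrsim\mu_o(Y).$$
*The implied constant depends only on $k$ and $\xi$.*

*Proof.* Take $o=0$. Let $\varepsilon\in(0,1)$ be small in terms of $k$ and $\xi$, and put $L=3/\varepsilon$. Every $B\subset Y$ satisfies $\beta|B|\le\mu(B)/L^2$. So for $x\in Y$,
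$$\sum_{y\in B}\big(2|\langle Q_xx,y\rangle|+\beta/2\big)\le2\sqrt{\beta|B|\mu(B)}+\beta|B|/2\le\varepsilon\mu(B).\tag{3.2}$$
Also $\sum_{y\in B}|P_xy|^2\le k\mu(B)$. By Lemma 2.1(d), every subset of $Y$ therefore satisfies (3.1).

We proceed in rounds $j=0,1,\dots$. In round $j$ we have a set $B\subset Y$ and a subspace $H$ such that
$$\mu(B)\gtrsim\mu(Y),\qquad\sum_{y\in B}|\Pi_Hy|^2\lesssim\mu(Y),\qquad\operatorname{tr}(P_x\Pi_H)\ge j\varepsilon/2\ \text{ on }B.\tag{3.3}$$
Initially $B=Y$ and $H=0$. The last condition forces $j\le2k/\varepsilon$, so all the constants depend only on $k$ and $\varepsilon$. Write $y=a_y+b_y$, where $a_y=\Pi_Hy$.

*Step 1: choosing a cell.* Take $B'$, $s$ and $g$ from Lemma 3.2. By (3.3), the mean of $|a_y|^2$ over $B'$ is $\lesssim s^2$. Hence at least half of $B'$ has $|a_y|\le Rs$ for some constant $R\ge1$. Apply Lemma 3.1 to the vectors $a_y/s$ on this half, with $\sigma^2=\varepsilon$, and let $A$ be one of the cells. Then $\mu(A)\ge|A|s^2\gtrsim\mu(Y)$. Putting $\bar a=\Pi_Hc_A$ and $\mu=\mu(A)$, we also have
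$$\sum_{y\in A}\langle a_y-\bar a,e\rangle^2\le\varepsilon\mu\qquad\text{for all unit }e.\tag{3.4}$$

Now remove points from $A$ one at a time, for as long as possible. A point $x$ may be removed if the sum of $|P_xb_y|^2$ over the points $y$ still present, including $x$, is less than $\varepsilon\mu$.

*Step 2: a nonempty set $Z$ survives.* The matrix $M=\sum_{y\in Z}b_yb_y^T$ satisfies $\|M\|\le\mu(Z)\le\mu$, and $\operatorname{tr}(P_xM)\ge\varepsilon\mu$ on $Z$. In particular $\mu(Z)\ge\varepsilon\mu/k$.

Put $\theta=\varepsilon/(2k)$. Let $F\subset H^\perp$ be spanned by the eigenvectors of $M$ with eigenvalue at least $\theta\mu$. Since $M\preceq\mu\Pi_F+\theta\mu I$, we have $\operatorname{tr}(P_x\Pi_F)\ge\varepsilon/2$ on $Z$. Also $\langle y,f\rangle=\langle b_y,f\rangle$ for $f\in F$, so Lemma 3.3 applies to $Z$ and $F$. The resulting set $Z'$ and the subspace $H\oplus F$ satisfy (3.3) for round $j+1$.

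*Step 3: all points are removed.* This must happen in some round, and we show that $A$ is then the required set. In this step the constants in $O(\cdot)$ depend only on $k$.

Write $y\ge x$ if $y=x$ or $y$ was removed after $x$. By (3.4) and the removal rule,
$$\sum_{y\ge x}|P_x(y-\bar a)|^2\le2(k+1)\varepsilon\mu .$$
We have $|A||\bar a|^2\le\mu$ and
$$|P_xy|^2-|\bar a|^2\le2|\bar a||P_x(y-\bar a)|+|P_x(y-\bar a)|^2 .$$
Put $S_{xy}=(\langle x,y\rangle-|\bar a|^2)_+$ for $x,y\in A$. These estimates, together with Lemma 2.1(d) and (3.2), give
$$\sum_{y\ge x}S_{xy}=O(\sqrt\varepsilon\,\mu).$$
By (3.1), every column sum of $S$ is at most $(k+1)\mu$. The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Applying this to the triangular part of the symmetric matrix $S$ yields $\|S\|=O(\varepsilon^{1/4}\mu)$.

Let $\varphi\ge0$ be a unit vector indexed by $A$, and put $\rho=|\bar a|\sum\varphi_y\le\sqrt\mu$. By the definition of $S$, and by (3.4),
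$$\Big|\sum\varphi_yy\Big|^2\le\rho^2+\|S\|,\qquad\Big|\sum\varphi_ya_y\Big|^2\ge\rho^2-2\rho\sqrt{\varepsilon\mu}.$$
Subtracting gives $|\sum\varphi_yb_y|^2=O(\varepsilon^{1/4}\mu)$. The same bound holds for every unit $\varphi$, by splitting it into its positive and negative parts. Combining this with (3.4) and (2.2),
$$|A|\lambda(A)\le\mu_{\bar a}(A)=O(\varepsilon^{1/4}\mu),\qquad\mu\le|A|\big(\lambda(A)+|c_A|^2\big).$$
For small $\varepsilon$ it follows that $\lambda(A)\le\xi|c_A|^2$, and then $|A||c_A|^2\ge\mu/2\gtrsim\mu(Y)$. $\square$

## 4 Proof of the upper bound

**4.1 Stable subsets** Lemma 2.1(a) discards a tenth of a set, and that tenth might carry all of its variance. We first pass to a subset where this cannot happen. For $A\subset X$ with $|A|\ge3$, put
$$\lambda_0(A)=\min\{\lambda(A'):A'\subset A,\ |A'|\ge|A|/2\}.$$
By (2.4), $\alpha\le\lambda_0(A)\le\lambda(A)$.

LEMMA 4.1. *There are absolute constants $C_0\ge3$ and $0<\gamma<1$ such that every $A\subset X$ with $|A|\ge3$ has a subset $B$ with the following properties, where $\lambda=\lambda(B)$.*

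(i) *$\lambda\ge\lambda_0(A)/200$ and $\lambda+|c_B-c_A|^2\le C_0\lambda(A)$.*

(ii) *$|B|\gtrsim|A|\big(\sqrt{\alpha/\lambda}+\sqrt\lambda\big)$.*

(iii) *$\lambda(B')\ge2\gamma^2\lambda$ whenever $B'\subset B$ and $|B'|\ge4|B|/5$.*

*Proof.* Let $A_0$ attain $\lambda_0=\lambda_0(A)$, let $o=c_{A_0}$, and put $\lambda_j=4^j\lambda_0$. By (2.3) and (2.2), $|o-c_A|^2\le2\lambda(A)$ and $\mu_o(A)\le3|A|\lambda(A)$.

Partition $A$ into layers $D_0,D_1,\dots$ as follows. The layer $D_j$ is an inclusion-maximal subset of the remaining points with $\mu_o(D_j)\le\lambda_j|D_j|$, and we choose $D_0\supset A_0$. By subadditivity and the maximality of $D_{j-1}$,
$$\mu_o(Z)\ge\lambda_j|Z|/4\qquad\text{for all }Z\subset D_j,\ j\ge1.\tag{4.1}$$

If $D_0\cup\dots\cup D_{15}$ contains at least $3/4$ of $A$, let $B$ be this union. Then $\lambda_0\le\lambda\le\lambda_{15}$, and every $B'$ in (iii) contains at least half of $A$. The three claims follow from (2.3), (2.4) and the definition of $\lambda_0$.

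Otherwise, note that (4.1) gives $|D_j|\le12|A|\lambda(A)/\lambda_j$. So the layers with $\lambda_j\ge128\lambda(A)$ cover at most $1/8$ of $A$. The layers with $j\ge16$ and $\lambda_j<128\lambda(A)$ therefore cover at least $1/8$ of $A$. Over these indices, $\sum(2^{-j}+\sqrt{\lambda_j})<24$. Hence one of them satisfies
$$n:=|D_j|\ge|A|\big(2^{-j}+\sqrt{\lambda_j}\big)/192.\tag{4.2}$$
Since $n\le|A|/2$, we can choose $A'\subset A_0$ with $n$ points. Put $B=D_j\cup A'$. We have
$$\mu_o(A')\le\lambda_0|A|\le192\cdot2^{-j}\lambda_jn\le0.003\lambda_jn ,$$
and so $\mu_o(B)\le\lambda_j|B|$.

A set $B'$ as in (iii) contains at least $3n/5$ points from each of $D_j$ and $A'$. The centroid $c'$ of $B'\cap A'$ satisfies $|c'-o|^2\le\lambda_j/200$ by (2.2), and $|c'-c_{B'}|^2\le\frac{10}3\lambda(B')$ by (2.3). Applying (4.1) to $B'\cap D_j$ and then using (2.2), we obtain
$$\tfrac3{40}\lambda_j\le\mu_o(B')/|B'|\le8\lambda(B')+\lambda_j/100 .$$
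So $\lambda(B')\ge\lambda_j/200$. In particular $\lambda_j/200\le\lambda\le\lambda_j$, which gives (iii).

Part (i) follows because $|c_B-o|^2\le\lambda_j<128\lambda(A)$. Part (ii) follows from (4.2), because $2^{-j}\ge\sqrt{\alpha/\lambda_j}$. $\square$

A stable set offers one of two kinds of progress.

LEMMA 4.2. *Let $B$ be as in Lemma 4.1, with $\lambda=\lambda(B)$ and $c=c_B$. Let $B_1$ be a subset containing at least $9/10$ of $B$. For $0<\eta<1/2$ and $L\ge1$, one of the following holds, with constants depending only on $k,\eta,L$.*

(Jump) *There are $W\subset B_1$ and a unit vector $u$ such that $\langle y-c,u\rangle\ge L\sqrt{K\lambda}$ on $W$ and $\mu_c(W)\gtrsim|B|\lambda$.*

(Flat) *There are $W\subset B_1$ with $|W|\gtrsim|B|$ and a unit vector $f$ such that, on $W$,*
$$|P_yf|^2\ge1/2-\eta,\qquad|\langle y-c,f\rangle|\le C\sqrt\lambda .$$
*Moreover, $f$ is parallel to a segment of length at least $\gamma\sqrt\lambda$ in the convex hull of $B_1$.*

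*Proof.* Consider the vectors $z_y=(y-c)/\sqrt\lambda$ for $y\in B_1$. Take $R=L\sqrt K$, and let $\sigma\le\gamma$ be small in terms of $k$ and $\eta$. If the hypothesis of Lemma 3.1 fails in a direction $e$, then (Jump) holds with $u=e$ or $u=-e$.

Otherwise Lemma 3.1 gives cells whose union $B'$ contains more than $4/5$ of $B$. Let $d$ be the largest distance between two cell centroids. Then
$$2\gamma^2\lambda\le\lambda(B')\le\sigma^2\lambda+d^2 ,$$
so $d\ge\gamma\sqrt\lambda$. Let $f$ be the direction of the segment joining these two centroids. By Lemma 2.1(c) with $\varepsilon=\sigma^2/\gamma^2$, the mean of $|P_yf|^2$ over one of the two cells is at least $1/2-\eta/2$. So at least a fraction $\eta/2$ of this cell has $|P_yf|^2\ge1/2-\eta$. Since $\sum_{y\in B}\langle y-c,f\rangle^2\le|B|\lambda$, at least half of these points also satisfy $|\langle y-c,f\rangle|\le C\sqrt\lambda$ for a suitable $C$. $\square$

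**4.2 Frames** From now on fix $\eta=\min\{\gamma/16,\,1/(20k^2)\}$.

DEFINITION 4.1. *A frame on a nonempty set $Y\subset X$ is a list of unit vectors $e_j$ with weights $w_j\in\{1/2,1\}$ such that*
$$|\langle e_i,e_j\rangle|\le\eta\quad(i\ne j),\qquad|P_ye_j|^2\ge w_j-\eta\quad(y\in Y).$$
*Its weight is $\sum w_j$. It is thin if $Y$ has width at most $\eta^2\sqrt\alpha$ along every $e_j$.*

**Every frame has weight at most $k$.** Indeed, otherwise some $r\le2k+1$ of its vectors have total weight at least $k+1/2$. For $y\in Y$ we would then have
$$k+\tfrac12-r\eta\le\operatorname{tr}\Big(P_y\sum e_je_j^T\Big)\le k(1+r\eta),$$
which contradicts the choice of $\eta$.

**4.3 The iteration** We use at most $n=4k+2$ steps, and we choose their constants backwards. Put $L_n=2/\eta$. Given $L_{i+1}$, let $C^{(i)}$ be the constant $C$ in (Flat) for $L=L_{i+1}$. Choose $\xi_i>0$ sufficiently small in terms of $k$ and $C^{(i)}$, and put
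$$L_i=\max\{L_{i+1},\,L(k,\xi_i),\,\xi_i^{-1/2}\}.$$
All these numbers depend only on $k$, and so do all the implied constants below.

At stage $i$ we have a nonempty set $Y\subset X$ with a thin frame $(e_j)$ of weight $w$. The state is of one of two types.

*Type I.* $|Y|\gtrsim N\alpha^w$.

*Type II.* $Y$ has a center $(o,\beta)$, with $\beta>0$ and $o$ in the convex hull of $X$. There are a unit vector $u$ and a number $t\ge L_i\sqrt\beta$ such that
$$\langle y-o,u\rangle\ge t,\qquad|\langle y-o,e_j\rangle|\le\eta t\qquad\text{for all }y\in Y\text{ and all }j,\tag{4.3}$$
$$\mu_o(Y)\gtrsim N\alpha^{w+1}(1+\beta/\sqrt\alpha).\tag{4.4}$$

Stage $0$ is of type I, with $Y=X$ and the empty frame. We now describe step $i$, writing $\xi=\xi_i$.

*Preparation.* In type I put $A=Y$ and $w'=w$. In type II take $A\subset Y$ from Proposition 3.1, and put $w'=w+1$ and $T=|c_A-o|$. Then $t\le T\le1$, and
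$$\lambda(A)\le\xi T^2,\qquad\beta\le\xi T^2,\qquad|A|T^2\gtrsim N\alpha^{w+1}(1+\beta/\sqrt\alpha).\tag{4.5}$$

In type II the center supplies one more frame vector. Let $B\subset A$ be any nonempty set with $\lambda(B)+|c_B-c_A|^2\le C_0\lambda(A)$, and let $B_1\subset B$ be given by Lemma 2.1(a). Since $\xi$ is small, $T/2\le|c_B-o|\le2T$. Put
$$e=(c_B-o)/|c_B-o| .$$
Averaging (4.3) over $B$ gives $|\langle e,e_j\rangle|\le\eta$. Both $(o,\beta)$ and $(c_B,K\lambda(B))$ are centers for $B_1$. So Lemma 2.1(b) and (4.5) give $|Q_ye|\le\eta$ on $B_1$, and
$$\text{the width of }B_1\text{ along }e\text{ is at most }(\beta+K\lambda(B))/T.\tag{4.6}$$
Thus $e$, with weight $1$, extends the frame on $B_1$. Taking $B=A$ shows that $w'\le k$.

In both types we now have
$$|A|\gtrsim N\alpha^{w'}\ge N\alpha^k .$$
If $|A|\le2$, then $N\alpha^k\lesssim1$ and the proof is finished. So assume $|A|\ge3$.

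*Case 1: the state is of type II and $\lambda_0(A)\le\beta$.* Let $B$ attain $\lambda_0(A)$. By (2.3), the preparation applies to $B$. By (4.6), the number of slices of $B_1$ needed to make $e$ thin is $\lesssim(1+\beta/\sqrt\alpha)/T$. By (4.5) and $T\le1$, the largest slice has $\gtrsim N\alpha^{w+1}$ points. With the extended frame, it is a state of type I and weight $w+1$.

In all other situations take $B$ from Lemma 4.1, and write $\lambda=\lambda(B)\ge\alpha$ and $c=c_B$. Take $B_1$ from Lemma 2.1(a). In type II we now have $\beta\le200\lambda$ and $\lambda\le C_0\xi T^2$, so the width in (4.6) is at most $\eta^2\sqrt\lambda$.

Let $\mathcal F$ be the old frame in type I, and the extended frame in type II. It has weight $w'$, and $B_1$ has width at most $\eta^2\sqrt\lambda$ along each of its vectors. Since $|c_{B_1}-c|^2\le10\lambda/9$ by (2.3), it follows that
$$|\langle y-c,g\rangle|\le2\sqrt\lambda\qquad(y\in B_1,\ g\in\mathcal F).\tag{4.7}$$
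Apply Lemma 4.2 with $L=L_{i+1}$.

*Case 2: (Jump) holds.* In type I put $Y'=W$. In type II cut $W$ into $\lesssim\sqrt{\lambda/\alpha}$ slices to make $e$ thin, and let $Y'$ be the slice with the largest $\mu_c$. In both types $\mathcal F$ is thin on $Y'$. By subadditivity and Lemma 4.1(ii),
$$\mu_c(Y')\gtrsim|B|\sqrt{\alpha\lambda}\gtrsim|A|(\alpha+\lambda\sqrt\alpha)\gtrsim N\alpha^{w'+1}(1+\lambda/\sqrt\alpha).$$
Take $(c,K\lambda)$ as the new center, the vector $u$ from (Jump), and $t=L_{i+1}\sqrt{K\lambda}$. Condition (4.3) follows from (Jump), (4.7) and $L_{i+1}\ge2/\eta$. We have reached a state of type II and weight $w'$.

*Case 3: (Flat) holds.* The segment parallel to $f$ lies in the convex hull of $B_1$, so
$$|\langle f,g\rangle|\le\eta^2/\gamma\le\eta/16\qquad(g\in\mathcal F).$$
Cut $W$ into $\lesssim\sqrt{\lambda/\alpha}$ slices to make $f$ thin, and let $Y'$ be the largest slice. By Lemma 4.1(ii),
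$$|Y'|\gtrsim|B|\sqrt{\alpha/\lambda}\gtrsim|A|\sqrt\alpha .$$
The old vectors $e_j$, together with $f$, form a thin frame on $Y'$ of weight $w+1/2$. In type I this is already a new state of type I.

In type II we keep the center $(o,\beta)$. For $y\in Y'$, (4.7) and $\lambda\le C_0\xi T^2$ give
$$\langle y-o,e\rangle\ge T/2-2\sqrt\lambda\ge T/4,$$
$$|\langle y-o,f\rangle|\le C^{(i)}\sqrt\lambda+2T\eta/16\le\eta T/4 .$$
If $T/4>t$, replace $(u,t)$ by $(e,T/4)$. Then (4.3) holds for the enlarged frame. By (4.5),
$$\mu_o(Y')\ge|Y'|T^2/16\gtrsim N\alpha^{w+3/2}(1+\beta/\sqrt\alpha).$$
So we have a state of type II and weight $w+1/2$.

*Conclusion.* Every step raises the weight by at least $1/2$, except Case 2 applied to a state of type I. That exceptional step keeps the weight and produces a state of type II, so it cannot occur twice in a row. After $4k+2$ steps the weight would exceed $k$, which is impossible. Hence $|A|\le2$ at some stage, and
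$$N\lesssim\alpha^{-k}=(4m\Lambda^2)^k .$$
This proves part 1 of Theorem 2.1. $\square$

## 5 Examples and Comparisons

**5.1 Products of simplices** We prove part 2 of Theorem 2.1. Put $q=\lfloor m/k\rfloor+1$. Let $z_1,\dots,z_q$ be unit vectors in $\mathbb R^{q-1}$ with pairwise inner products $-1/(q-1)$. For $a\ne b$,
$$\langle z_b-z_a,z_a\rangle^2=\frac q{2(q-1)}|z_b-z_a|^2\ge\frac12|z_b-z_a|^2 .$$
Let $X=\{z_1,\dots,z_q\}^k\subset(\mathbb R^{q-1})^k\subset\mathbb R^m$. At $x=(z_{a_1},\dots,z_{a_k})$, let $P_x$ project the $i$-th block onto the line through $z_{a_i}$. Summing the inequality over the blocks gives (2.1).

Squared distances in $X$ are proportional to the number of blocks in which two points differ. So the aspect ratio is $\sqrt k$, and $|X|=q^k\ge(m/k)^k$. $\square$

**5.2 Local neighborhoods and doubling** Theorem 2.1 applies to local neighborhoods, including ones from which very close points are removed, as in the denoising step of [1]. Suppose that the neighborhood of each sample point contains all sample points at distance in $[\epsilon,r]$ from it. Then any collection of sample points of conical dimension at most $k$, with pairwise distances in $[\epsilon,r]$, has at most $C_k(mr^2/\epsilon^2)^k$ members.

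The *doubling constant* of a set is the least $D$ such that, for every $r$, each subset of diameter at most $r$ is covered by $D$ sets of diameter at most $r/2$.

COROLLARY 5.1. *If every point of $X\subset\mathbb R^m$ has conical dimension at most $k$ in $X$, then the doubling constant of $X$ is at most $C_k(16m)^k$. For $m\ge k$ it can be at least $2^{-k}(m/k)^{3k/4}$.*

*Proof.* In a subset of diameter at most $r$, choose a maximal $r/4$-separated set. Its aspect ratio is at most $4$, and the balls of radius $r/4$ around its points cover the subset. This gives the upper bound.

In the example of section 5.1, two points at distance at most half the diameter differ in at most $k/4$ blocks. So a subset of at most half the diameter has at most $2^kq^{k/4}$ points. $\square$

For fixed $k$ and large $m$, the largest possible doubling dimension $\log_2D$ thus has order $k\log m$.

**5.3 Wider cones** Let $0<\epsilon<\pi/4$ and $\rho=\sin2\epsilon$. By Hoeffding's inequality and a union bound, there are $\lfloor e^{\rho^2m/4}\rfloor$ unit vectors in $\mathbb R^m$ with pairwise inner products in $[-\rho,\rho]$. Their aspect ratio is at most $\sqrt{(1+\rho)/(1-\rho)}$, and any two of them satisfy
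$$\frac{\langle y-x,x\rangle^2}{|y-x|^2}=\frac{1-\langle x,y\rangle}2\ge\cos^2(\pi/4+\epsilon).$$
So each point sees all the others inside a one-dimensional cone of half-angle $\pi/4+\epsilon$. No bound polynomial in $m$ holds for such cones.

REMARK 5.1. *The algorithm of [1] estimates conical dimension by the size of a largest family of pairwise obtuse neighbor vectors. For fixed $\rho<1/3$, the sets just constructed have aspect ratio less than $\sqrt2$, so all their angles are acute and this estimate is $1$ everywhere. Yet for each fixed $k$, Theorem 2.1 shows that only an exponentially small fraction of their points have conical dimension at most $k$ in the set.*

## 6 Conclusions and Remarks

For fixed $k$ and fixed $\Lambda\ge\sqrt k$, the largest set in $\mathbb R^m$ with aspect ratio at most $\Lambda$ and conical dimension at most $k$ everywhere has order $m^k$ points. The result needs no assumption about an underlying manifold or a sampling distribution.

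Three quantitative questions remain open.

- The constant $C_k$ produced by the two nested iterations is enormous, while the construction gives only $k^{-k}$.
- The factor $\Lambda^{2k}$ is not the true order when $m$ is fixed and $\Lambda\to\infty$, since the classical bound $e^{O(km)}\Lambda^k$ is then smaller. We have not determined the joint dependence on $m$ and $\Lambda$.
- For $1<\Lambda<\sqrt k$ we do not know the exact exponent of $m$. It is at most $k$. It is at least $k+1-\lceil k/\Lambda^2\rceil$, as one sees by greedily choosing points in section 5.1 that pairwise differ in at least $\lceil k/\Lambda^2\rceil$ blocks.

## References

[1] Yang, X., Michea, S. and Zha, H., Conical dimension as an intrinsic dimension estimator and its applications, *SIAM International Conference on Data Mining*, 2007.

[2] Kégl, B., Intrinsic dimension estimation using packing numbers, *Advances in Neural Information Processing Systems*, 2003.

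[3] Mattila, P., *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

[4] Danzer, L. and Grünbaum, B., Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee, *Mathematische Zeitschrift*, 79:95–99, 1962.

[5] Erdős, P. and Füredi, Z., The greatest angle among $n$ points in the $d$-dimensional Euclidean space, *Annals of Discrete Mathematics*, 17:275–283, 1983.

[6] Lim, T. and McCann, R. J., On the cardinality of sets in $\mathbf R^d$ obeying a slightly obtuse angle bound, arXiv:2007.13871.

[7] Gerencsér, B. and Harangi, V., An improved upper bound for acute sets, arXiv:2612.04183.

[8] Rankin, R. A., The closest packing of spherical caps in $n$ dimensions, *Proceedings of the Glasgow Mathematical Association*, 2:139–144, 1955.

[9] Balla, I., Small codes, arXiv:2305.19047.

[10] Sauer, N., On the density of families of sets, *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

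[11] Frieze, A. and Kannan, R., Quick approximation to matrices and applications, *Combinatorica*, 19:175–220, 1999.

[12] Bilu, Y. and Linial, N., Lifts, discrepancy and nearly optimal spectral gap, *Combinatorica*, 26:495–519, 2006.
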